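# The Optimal Competitive Ratio of Scheduling with Partial Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ jobs of unknown sizes on one preemptive machine, with a predictor that covers only a random fraction $w$ of them. For large $n$, the best competitive ratio for total completion time was known to lie between $2-w-(3-2\sqrt2)w(1-w)$ and $2-w$ (Benomar and Perchet, 2024). We close this gap. The answer is the lower value, which equals $(w+\sqrt2(1-w))^2$. A deterministic, parameter-free algorithm guarantees this ratio for every $n$. It uses only the predicted order of the covered jobs, and its cost bound grows linearly with the prediction error. For every $w<1$, we can also keep the ratio bounded under arbitrary predictions, with no loss in either guarantee. Finally, we show that a scheduler that chooses when to request its predictions can do strictly better.

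## 1 Introduction

Non-clairvoyant scheduling is one of the founding problems of learning-augmented algorithms (Purohit et al., 2018). A machine must process $n$ jobs, the size of a job is revealed only when it ends, and the cost is the sum of the completion times. Without further information, Round Robin (RR) pays at most twice the optimum, and this factor is asymptotically the best possible (Motwani et al., 1994). With a correct ranking of all the jobs, the factor is one.

A learned predictor rarely covers all the jobs. Features may be missing, and profiling may be too expensive to apply everywhere. Benomar and Perchet (2024) model this by revealing predictions on a uniformly random set of $B=wn$ jobs. They give $(2-w)$-competitive algorithms for exact predictions, and an asymptotic lower bound that is smaller for every $0<w<1$. Their treatment of inexact predictions weakens the ratio twice: once to obtain a linear dependence on the error, and again to obtain a worst-case guarantee. This leaves open the value of the optimal ratio, and whether either loss is necessary.

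We settle these questions with an algorithm that resembles those of Merlis et al. (2023), who study a different problem: learning the mean durations of job types. Their preemptive algorithms run the jobs of one type in sequence and run different types in parallel. They are analyzed by adding up the delays between pairs of jobs. We treat all the predicted jobs as one type, and every other job as a type of its own. We then serve each type at a rate proportional to its number of unfinished jobs.

The difficulty lies in the pairs formed by a predicted job and an unpredicted one. Earlier algorithms pay $3/2$ times the optimal delay on such a pair, while the lower bound allows $\sqrt2$. Our algorithm does not achieve $\sqrt2$ pair by pair. We instead bound all these delays together, through a deterministic leave-one-out inequality that holds for any ranking.

We make four contributions. **(1)** We prove the ratio $(w+\sqrt2(1-w))^2$ for all $n$ and $B$, and show that it is optimal up to $O(1/\log n)$. **(2)** We bound the effect of prediction errors with no loss in this ratio, and with a smaller coefficient than in earlier work. **(3)** For $w<1$, we obtain a bounded worst-case ratio with no further loss. **(4)** We separate random predictions from adaptively timed queries.

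## 2 Related Work

**Scheduling with predictions.** Purohit et al. (2018) combine the predicted schedule with RR by time sharing. Lindermayr and Megow (2022) introduce permutation predictions and the error measure that we use. With predictions for all jobs, a deterministic algorithm that is optimal on correct predictions has worst-case ratio at least $n$ (Wei and Zhang, 2020). Benomar and Perchet (2026) determine the whole deterministic trade-off in that setting, and Li et al. (2026) give near-optimal bounds for each $n$. Other models reveal information while jobs run (Benomar et al., 2025; Cosson et al., 2026).

*Limited predictions.* Benomar and Perchet (2023) allow $B$ queries of exact sizes. They run the queried jobs and the other jobs as two parallel groups, and obtain the ratio $2-\frac{B(B-1)}{n(n-1)}$. The closest work to ours is Benomar and Perchet (2024), whose results we recall in Section 4. The asymptotic lower bound is theirs. We prove a finite-$n$ version for completeness, using essentially their distribution.

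*Sharing the machine between groups.* The pairwise decomposition of the cost goes back to Motwani et al. (1994). Merlis et al. (2023) apply it to the schedules described above, which they call type-wise non-preemptive. The rates that we use are also known. They are those of weighted round robin on chains, which Lassota et al. (2023) prove to be 4-competitive under precedence constraints (see also Jäger and Warode, 2024). Virtual time is standard in fair queueing (Parekh and Gallager, 1993). Our contribution is the sharp analysis of this rule when the chain is a random sample of the instance, and the algorithms built on that analysis.

## 3 Setting and Notations

There are $n\ge2$ jobs with sizes $x_j\ge0$, all available at time zero. The machine can be shared at rates that sum to at most one. The cost $C_A$ of an algorithm $A$ is the sum of the completion times. Equivalently, it is the integral over time of the number of unfinished jobs.

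A predictor ranks the jobs. For the analysis, we index them so that **job $1$ is predicted longest and job $n$ shortest**. The sizes and the ranking are fixed first. Then a set $K$ of $B$ jobs is drawn uniformly, and the algorithm sees only $K$ and the order within $K$. We call the jobs in $K$ *ranked*, and those in $U=[n]\setminus K$ *unranked*. Throughout,
$$
w=B/n,\qquad q=1-w,\qquad s=w+\sqrt2\,q=1+(\sqrt2-1)q .
$$
Expanding the square gives $s^2=2-w-(3-2\sqrt2)wq$.

For a set $J$ of jobs, define
$$
D(J)=\sum_{j\in J}x_j,\qquad M(J)=\sum_{\substack{i,j\in J\\ i<j}}\min(x_i,x_j),\qquad \widehat M(J)=\sum_{\substack{i,j\in J\\ i<j}}x_j .
$$
We omit $J$ when $J=[n]$. The *mutual delay* $T_{ij}$ is the total service given to $i$ and $j$ until the first of them completes. Every schedule satisfies
$$
C_A\ \ge\ D+\sum_{i<j}T_{ij}, \tag{1}
$$
with equality if it never idles. In particular, $C_{\rm OPT}=D+M$ and $C_{\rm RR}=D+2M$. The error of the ranking is
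$$
\eta=\widehat M-M=\sum_{i<j}(x_j-x_i)_+ .
$$

*Consistency* is the worst value of $\mathbb E[C_A]/C_{\rm OPT}$ under correct predictions, and *robustness* is its worst value under arbitrary predictions. *Smoothness* refers to a cost bound that grows linearly with the error. Expectations include the draw of $K$.

A given pair contains zero, one or two ranked jobs with probabilities $p_0$, $2p_1$ and $p_2$, where
$$
p_0=q^2-\delta,\qquad p_1=wq+\delta=\frac{qB}{n-1},\qquad p_2=w^2-\delta,\qquad \delta=\frac{wq}{n-1}.
$$
Two combinations of these probabilities will recur:
$$
\kappa=2p_0+2\sqrt2\,p_1+p_2=s^2-(3-2\sqrt2)\delta,\qquad \gamma=2\sqrt2\,p_1+p_2\le\sqrt2 . \tag{2}
$$

## 4 Benchmark: Exact Sizes on the Sample

Our benchmark has more information than our algorithms. Let $R_{n,B}$ be the best competitive ratio among randomized algorithms that are told the exact sizes of the jobs in $K$.

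### 4.1 Known Algorithms

The Switch algorithm of Benomar and Perchet (2024) applies RR to $U$. It runs a job of $K$ when the service received by each unfinished job of $U$ reaches the size of that job. Its ratio tends to $2-w$, and a randomized variant gives
$$
R_{n,B}\le 2-w-\frac{2q(2-w)}{n+3-2w}. \tag{3}
$$
For inexact size predictions $y$, write $\eta_1=\mathbb E\sum_{j\in K}|x_j-y_j|$. For each $\rho\in(0,1]$, their smooth variant satisfies
$$
\mathbb E[C_A]\le(2-w+\rho p_1)\,C_{\rm OPT}+\Big(B+\frac4\rho(n-B)\Big)\eta_1 . \tag{4}
$$
The error coefficient therefore diverges as the consistency approaches $2-w$.

### 4.2 Lower Bound

**Proposition 4.1.** *For all $n\ge2$ and $0\le B\le n$,*
$$
R_{n,B}\ \ge\ s^2\,\frac{\ln n}{\ln n+2}.
$$

*Proof sketch (full proof in Appendix A).* Draw the sizes independently with tail $(1+t)^{-1/2}$, truncated at $n^2-1$. The optimal expected delay of a pair is $L=2\ln n$. Up to additive constants, any algorithm pays at least $2L$, $\sqrt2L$ and $L$ on pairs with zero, one and two ranked jobs. Averaging with (2) gives the result. ∎

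## 5 An Optimal Algorithm

### 5.1 Description of Pool-RR

The algorithm starts from the equal shares of RR. The ranked jobs then pool their shares and give them to the job predicted to be shortest.

> **Algorithm 1: Pool-RR.** While some job is unfinished:
> 1. Let $u$ and $k$ be the numbers of unfinished jobs in $U$ and in $K$.
> 2. Run each unfinished job of $U$ at rate $1/(u+k)$.
> 3. If $k>0$, run the unfinished job of $K$ that is predicted shortest, called the *head*, at rate $k/(u+k)$.

### 5.2 Cost Analysis

**Theorem 5.1.** *For all $n\ge2$, all $0\le B\le n$, all sizes and all rankings,*
$$
\mathbb E[C_{\text{Pool-RR}}]\ \le\ s^2\,C_{\rm OPT}+\gamma\,\eta-(s-1)^2D .
$$
*If the ranking is obtained by sorting size predictions $y$, then $\gamma\eta\le\big(B-1+2\sqrt2\,(n-B)\big)\eta_1$.*

Exact sizes give a ranking with $\eta=0$, so Proposition 4.1 yields the optimal ratio.

**Corollary 5.2.** *For all $n\ge2$ and $0\le B\le n$,*
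$$
\Big(1-\frac{2}{\ln n+2}\Big)s^2\ \le\ R_{n,B}\ \le\ s^2 .
$$
*In particular, if $B_n/n\to w$, then $R_{n,B_n}\to(w+\sqrt2(1-w))^2$. The same bounds hold when only the correct order of the jobs in $K$ is revealed.*

*Proof sketch of Theorem 5.1 (full proof in Appendix B).* Define the *virtual time* $v$ by $dv=dt/(u+k)$. View $u$ and $k$ as functions of $v$, equal to zero after the run ends. The first step is a cost decomposition.

**Lemma 5.3 (Cost of Pool-RR).** *For every $K$,*
$$
C_{\text{Pool-RR}}=\int_0^\infty(u+k)^2\,dv=D+2M(U)+\widehat M(K)+2\sum_{i\in U}\int_0^{x_i}k(v)\,dv .
$$

The first expression explains the constant. If the ranking is correct and $D$ is negligible, then $\|u\|_2^2$ and $\|k\|_2^2$ average about $2q^2M$ and $w^2M$. The triangle inequality then suggests a cost of $(\sqrt2q+w)^2M$. However, this argument puts a factor $(\sqrt q+\sqrt w)^2$ on $D$, which equals $2$ at $w=1/2$. It is too weak when a few large jobs dominate the instance.

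We therefore use the second expression. For $i\notin K$, define
$$
a(i,K)=\frac{|K\cap[i]|+1/2}{\sqrt2},\qquad \Gamma(i,K)=a(i,K)\,x_i+\int_0^\infty\big(k(v)-a(i,K)\big)_+\,dv .
$$
Here $k(\cdot)$ depends only on the jobs of $K$, and $\int_0^{x_i}k\,dv\le\Gamma(i,K)$. For real $\ell,m>0$, also define
$$
g(\ell,m)=\int_m^\infty\Big(1-\frac{t}{\sqrt2\,\ell}\Big)_+dt=\frac{(\sqrt2\,\ell-m)_+^2}{2\sqrt2\,\ell}.
$$

**Lemma 5.4 (Leave-one-out inequality).** *For every set $J=\{j_1<\dots<j_m\}$ and all nonnegative sizes,*
$$
\sum_{i\in J}\Gamma(i,J\setminus\{i\})\ \le\ \sum_{\ell=1}^m\big(\sqrt2\,\ell-1-g(\ell,m)\big)\,x_{j_\ell}.
$$

Choosing $K$ and then a job $i\notin K$ is equivalent to choosing a set $J$ of $B+1$ jobs and then leaving one out. Averaging Lemma 5.4 over $J$ thus bounds all the mixed delays at once. The lemma does not require the sizes to be sorted, which gives the error term with no additional argument. The nonnegative term $g$ is needed only in Section 7. ∎

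## 6 Robust Algorithms

Pool-RR is not robust: a very long job ranked as the shortest blocks all of $K$. The usual remedy is to run it at rate $\lambda\in(0,1)$ alongside RR at rate $1-\lambda$ (Purohit et al., 2018). With the simulation described below, this gives expected cost at most
$$
\min\Big\{\frac{s^2C_{\rm OPT}+\gamma\eta}{\lambda},\ \frac{2\,C_{\rm OPT}}{1-\lambda}\Big\}.
$$
We now show that when $q>0$, bounded robustness does not require losing the factor $1/\lambda$.

### 6.1 Description of Guard-RR

The unranked jobs are a random sample of the instance, and the order in which they finish does not depend on the predictor. They can therefore serve as a control group. The algorithm takes precautions only when this group has become unusually small compared with the ranked group.

Set $\varepsilon=q/11$ and $k_0=\frac{32}{q}\ln\frac3q$. A state $(u,k)$ of Pool-RR is an *alarm* if
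$$
u<qk/4\qquad\text{and}\qquad k>k_0 .
$$

> **Algorithm 2: Guard-RR.** Simulate one copy of Pool-RR and one copy of RR, both on all $n$ jobs.
> 1. While the Pool-RR copy is not in an alarm, give it the whole machine.
> 2. During an alarm, give it rate $1/(1+\varepsilon)$, and give the RR copy rate $\varepsilon/(1+\varepsilon)$.

Each copy regards job $j$ as finished once that copy alone has assigned it $x_j$ units of service. The real job receives service from both copies, so it finishes no later than in either of them. Its size is thus known in time to continue both simulations. Service assigned to a job that has really finished is left idle.

### 6.2 Cost Analysis

**Theorem 6.1.** *For all $n\ge2$, all $0\le B<n$, all sizes and all rankings,*
$$
\mathbb E[C_{\text{Guard-RR}}]\ \le\ \min\Big\{s^2\,C_{\rm OPT}+\gamma\,\eta,\ \ \frac{77}{q}\ln\Big(\frac3q\Big)\,C_{\rm OPT}\Big\}.
$$

*Proof sketch (full proof in Appendix C).* The quantity $\Gamma(i,K)$ keeps charging job $i$ after it has finished. During an alarm, many unranked jobs that were predicted to be long have already finished, unless the sample is atypical. Their unused charges pay for the RR copy. The term $(s-1)^2D$ in Theorem 5.1 pays for atypical samples.

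For robustness, we charge the alarms to the RR copy. Outside alarms, either few jobs remain or the cost is controlled by $\int u^2\,dv$. This integral does not depend on the ranking. ∎

## 7 Adaptive Queries

In the model of Benomar and Perchet (2023), the scheduler may query the exact sizes of $B$ jobs at times of its choice. Querying a random set at time zero and running Pool-RR achieves $s^2$. One can do better.

**Proposition 7.1.** *There is an absolute constant $c>0$ such that, whenever $B\le n-8$, a randomized algorithm with $B$ adaptively timed queries has competitive ratio at most $s^2-c\,w^2q^2$.*

*Proof sketch (full proof in Appendix D).* Split every size into the part below a cutoff and the part above it. The term $g$ shows that Pool-RR beats $s^2$ on the lower parts. A second strategy runs RR up to the cutoff and queries only among the survivors. It covers a larger fraction of them, and so beats $s^2$ on the upper parts. A suitable mixture gains on both. ∎

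For fixed $w\in(0,1)$ and large $n$, this ratio is below the lower bound of Proposition 4.1. Benomar and Perchet (2024, Section 1.2) describe querying a uniform sample at the start as the optimal strategy. The two propositions show that it is not optimal for the competitive ratio when jobs may be processed before they are queried. Our constant $c$ is very small, and the result is meant only as a separation.

## 8 Discussion

**Comparison with earlier bounds.** The table lists the limiting consistency guarantees.

| $w$ | Smooth Switch, $\rho=1$ | Switch | Pool-RR and Guard-RR | Lower bound |
|---|---|---|---|---|
| $1/4$ | 1.938 | 1.750 | 1.718 | 1.718 |
| $1/2$ | 1.750 | 1.500 | 1.457 | 1.457 |
| $3/4$ | 1.438 | 1.250 | 1.218 | 1.218 |

The improvement is not only asymptotic. For $0<B<n$, Theorem 5.1 improves both coefficients of (4), for every $\rho$. Since $24(3-2\sqrt2)>4$, it also improves (3) whenever $24\le B<n$. For smaller $B$, the bound (3) can be better, and we do not determine $R_{n,B}$ exactly at finite $n$.

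**Partial versus full predictions.** With predictions for all jobs, a deterministic algorithm with optimal consistency has robustness at least $n$. When a constant fraction of the predictions is missing at random, Theorem 6.1 gives asymptotically optimal consistency together with constant robustness. The service that must be spent on the unranked jobs also provides a test of the predictor.

## 9 Conclusion and Future Work

We determined the asymptotically optimal competitive ratio for non-clairvoyant scheduling with predictions on a random subset of the jobs. Its square root interpolates linearly between the clairvoyant value $1$ and the non-clairvoyant value $\sqrt2$. The order of the sampled jobs suffices to reach it. Smoothness comes at no cost in consistency, and so does bounded robustness when $w<1$.

Several questions remain. We did not optimize the constant in Theorem 6.1, and we do not know the right dependence of the robustness on $q$. The exact ratio with adaptively timed queries is open. It would also be interesting to find an analogue of the leave-one-out inequality for weighted jobs or for several machines.

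## A Lower Bound: Proof of Proposition 4.1

In this appendix, the indices are names and carry no information about the sizes. Let $H=n^2-1\ge3$, $L=2\ln n$ and $P=\binom n2$. Draw the sizes independently, with
$$
S(t)=\mathbb P(x_j>t)=(1+t)^{-1/2}\,\mathbf 1\{t<H\},\qquad t\ge0 .
$$
Then $\mathbb E[x_j]=\int S=2(n-1)$ and $\mathbb E[\min(x_i,x_j)]=\int S^2=L$. Hence
$$
\mathbb E[D]=4P,\qquad \mathbb E[C_{\rm OPT}]=P(L+4).
$$

Fix an algorithm. We may assume that it finishes all jobs almost surely. For a pair $i,j$, condition on $K$, on the internal randomness of the algorithm, and on all the other sizes.

**Two ranked jobs.** We always have $T_{ij}\ge\min(x_i,x_j)$, so $\mathbb E[T_{ij}]\ge L$.

**Two unranked jobs.** We follow the allocation-path argument of Merlis et al. (2023). Consider the reference run with $x_i=x_j=H$. For $t<H$, let $e(t)$ be the service of $i$ in this run when the pair has received $t$ units in total. The actual run agrees with the reference run until $i$ or $j$ completes. Therefore
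$$
\mathbb P(T_{ij}>t)\ge S(e(t))\,S(t-e(t))\ge\frac1{1+t/2},
$$
by the AM–GM inequality. Integrating over $[0,H)$ gives
$$
\mathbb E[T_{ij}]\ge2\ln(1+H/2)\ge2L-2\ln2\ge 2L-3 .
$$

**One job of each kind.** Let $i\in U$ and $j\in K$, and condition also on $x_j=x$. In the reference run with $x_i=H$, let $\tau\in[0,H]$ be the service that $i$ has received when $j$ completes. If $x_i\le\tau$, then $T_{ij}\ge x_i$. Otherwise $T_{ij}=\tau+x$. Thus
$$
\mathbb E[T_{ij}\mid x_j=x]\ge\int_0^\tau S(t)\,dt+xS(\tau).
$$
If $\tau<H$, the right side is $2\sqrt{1+\tau}+x/\sqrt{1+\tau}-2\ge2\sqrt{2x}-2$. If $\tau=H$, it is $2\sqrt{1+H}-2$. In both cases, it is at least $2\sqrt{\min(2x,H)}-2$. Averaging over $x$ gives
$$
\mathbb E[T_{ij}]\ge\sqrt2\int_0^{H/2}\frac{\sqrt x}{(1+x)^{3/2}}\,dx+2\sqrt{\frac{H}{1+H/2}}-2 .
$$
The last two terms have a nonnegative sum because $H\ge2$. Using $\sqrt{x/(1+x)}\ge1-1/(1+x)$, we obtain
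$$
\mathbb E[T_{ij}]\ge\sqrt2\,\big(\ln(1+H/2)-1\big)\ge\sqrt2\,(L-\ln2-1)\ge\sqrt2L-3 .
$$

**Combining the bounds.** By (1) and (2),
$$
\mathbb E[C_A]\ge4P+P(\kappa L-3)=P\big(s^2L+1-(3-2\sqrt2)\delta L\big)\ge Ps^2L .
$$
The last step uses $\delta L\le\frac{\ln n}{2(n-1)}\le\frac12$. An $R$-competitive algorithm satisfies $\mathbb E[C_A]\le R\,\mathbb E[C_{\rm OPT}]$. Hence $R\ge s^2L/(L+4)$, which is the claim. ∎

## B Analysis of Pool-RR

### B.1 Cost Decomposition: Proof of Lemma 5.3

In virtual time, each unfinished unranked job advances at speed $1$ and the head advances at speed $k$. It follows that $u(v)=\sum_{i\in U}\mathbf 1\{v<x_i\}$.

Write $K=\{j_1<\dots<j_B\}$. These jobs become the head in the order $j_B,\dots,j_1$. Job $j_r$ is the head during a virtual interval of length $x_{j_r}/r$, on which $k=r$. So $k(\cdot)$ depends only on the jobs of $K$, and every function $f$ with $f(0)=0$ satisfies
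$$
\int_0^\infty f(k(v))\,dv=\sum_{r=1}^B\frac{f(r)}{r}\,x_{j_r}. \tag{5}
$$
The cost is $\int(u+k)\,dt=\int(u+k)^2\,dv$. The three parts of the square are
$$
\int u^2\,dv=D(U)+2M(U),\qquad \int k^2\,dv=\sum_{r}r\,x_{j_r}=D(K)+\widehat M(K),\qquad \int uk\,dv=\sum_{i\in U}\int_0^{x_i}k\,dv .
$$
Adding the first two and twice the third proves the lemma. ∎

### B.2 Proof of Lemma 5.4

The quantity $\Gamma(i,J\setminus\{i\})$ depends only on the sizes and the relative order of the jobs in $J$. We may thus relabel $J$ as $[m]$. The threshold of job $i$ becomes $a_i=(i-\frac12)/\sqrt2$.

In $J\setminus\{i\}$, job $\ell$ has position $\ell-1$ if $i<\ell$, and position $\ell$ if $i>\ell$. By (5), the left side of the lemma equals $\sum_\ell c_\ell x_\ell$, where
$$
c_\ell=a_\ell+\sum_{i=1}^{\ell-1}\Big(1-\frac{a_i}{\ell-1}\Big)_++\sum_{i=\ell+1}^{m}\Big(1-\frac{a_i}{\ell}\Big)_+ .
$$

**The first sum.** Every term is positive, and $\sum_{i=1}^{\ell-1}(i-\frac12)=(\ell-1)^2/2$. The sum therefore equals $(\ell-1)\big(1-\frac1{2\sqrt2}\big)$. This formula also holds for $\ell=1$, when the sum is empty.

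**The second sum.** The function $t\mapsto(1-t/(\sqrt2\,\ell))_+$ is convex. Its value at $i-\frac12$ is thus at most its integral over $[i-1,i]$. The sum is at most
$$
\int_\ell^m\Big(1-\frac t{\sqrt2\,\ell}\Big)_+dt=g(\ell,\ell)-g(\ell,m)=\Big(\frac3{2\sqrt2}-1\Big)\ell-g(\ell,m).
$$

**Combining the bounds.** We conclude that
$$
c_\ell\le\frac{\ell-\frac12}{\sqrt2}+(\ell-1)\Big(1-\frac1{2\sqrt2}\Big)+\Big(\frac3{2\sqrt2}-1\Big)\ell-g(\ell,m)=\sqrt2\,\ell-1-g(\ell,m). \qquad∎
$$

### B.3 Upper Bound: Proof of Theorem 5.1

We prove two inequalities that are slightly stronger than needed, since Appendices C and D use them.

**A bound for each sample.** Define
$$
\Phi(K)=D+2M(U)+\widehat M(K)+2\sum_{i\in U}\Gamma(i,K),\qquad \sigma(v)=2\sum_{i\in U:\ x_i\le v}\big(k(v)-a(i,K)\big)_+ .
$$
Since $k\le a+(k-a)_+$, every $i\in U$ satisfies
$$
\int_0^{x_i}k\,dv\le\Gamma(i,K)-\int_{x_i}^\infty\big(k-a(i,K)\big)_+\,dv .
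$$
Lemma 5.3 then gives
$$
C_{\text{Pool-RR}}\le\Phi(K)-\int_0^\infty\sigma(v)\,dv . \tag{6}
$$

**Averaging over the sample.** Suppose that $B<n$. The map $(K,i)\mapsto(K\cup\{i\},i)$ is a bijection from the pairs with $|K|=B$, $i\notin K$ to the pairs $(J,i)$ with $|J|=B+1$, $i\in J$. Hence
$$
\mathbb E\sum_{i\in U}\Gamma(i,K)=\binom nB^{-1}\sum_{|J|=B+1}\ \sum_{i\in J}\Gamma(i,J\setminus\{i\}).
$$
A fixed job $j$ belongs to $\binom{n-1}{B}=q\binom nB$ of the sets $J$. Let $r_j=|J\cap[j]|$ be its position in a uniformly chosen one. By Lemma 5.4,
$$
\mathbb E\sum_{i\in U}\Gamma(i,K)\le q\sum_{j=1}^n x_j\,\mathbb E\big[\sqrt2\,r_j-1-g(r_j,B+1)\big].
$$
The mean position satisfies
$$
\mathbb E[r_j]=1+\frac{(j-1)B}{n-1}\ \ge\ \frac{(B+1)j}{n}.
$$
The inequality holds at $j=1$ and at $j=n$, and both sides are affine in $j$.

We have $g(\ell,m)=\ell\,h(m/\ell)$ for the convex function $h(y)=(\sqrt2-y)_+^2/(2\sqrt2)$. So $g$ is convex and positively homogeneous of degree one. Its integral form shows that it is nondecreasing in $\ell$. Jensen's inequality therefore gives
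$$
\mathbb E[g(r_j,B+1)]\ge\frac{B+1}{n}\,g(j,n)\ge w\,g(j,n).
$$
Using $qB/(n-1)=p_1$ and $\sum_j(j-1)x_j=\widehat M$, we obtain
$$
\mathbb E\sum_{i\in U}\Gamma(i,K)\le(\sqrt2-1)qD+\sqrt2\,p_1\widehat M-wq\sum_jg(j,n)\,x_j .
$$
This also holds for $B=n$, where both sides vanish.

**Combining the bounds.** We have $\mathbb E[M(U)]=p_0M$, $\mathbb E[\widehat M(K)]=p_2\widehat M$ and $\widehat M=M+\eta$. Thus
$$
\mathbb E[\Phi(K)]\le\big(1+2(\sqrt2-1)q\big)D+\kappa M+\gamma\eta-2wq\sum_jg(j,n)\,x_j .
$$
The coefficient of $D$ is $2s-1=s^2-(s-1)^2$, and $\kappa\le s^2$ by (2). Therefore
$$
\mathbb E[\Phi(K)]\le s^2C_{\rm OPT}+\gamma\eta-(s-1)^2D-2wq\sum_jg(j,n)\,x_j . \tag{7}
$$
Since $\sigma$ and $g$ are nonnegative, (6) and (7) prove the first claim.

For the second claim, suppose that $y_1\ge\dots\ge y_n$. For $i<j$, we then have $(x_j-x_i)_+\le|x_i-y_i|+|x_j-y_j|$. Summing over pairs gives $\eta\le(n-1)\|x-y\|_1$. The claim follows from $(n-1)\gamma=w\big(B-1+2\sqrt2(n-B)\big)$ and $\eta_1=w\|x-y\|_1$. ∎

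## C Analysis of Guard-RR: Proof of Theorem 6.1

In this appendix, $u$, $k$ and $v$ refer to the Pool-RR copy. On its own clock, each copy behaves exactly as if it ran alone. The real number of unfinished jobs is at most the number in either copy.

### C.1 Consistency and Smoothness

Let $\mathcal A$ be the set of virtual times in an alarm. Real time satisfies $dt=(1+\varepsilon\mathbf 1_{\mathcal A})(u+k)\,dv$. By Lemma 5.3 and (6),
$$
C_{\text{Guard-RR}}\le\int_0^\infty(1+\varepsilon\mathbf 1_{\mathcal A})(u+k)^2\,dv\le\Phi(K)+\int_{\mathcal A}\big(\varepsilon(u+k)^2-\sigma\big)\,dv . \tag{8}
$$
During an alarm, $u+k\le5k/4$, and so
$$
\varepsilon(u+k)^2\le\frac{25}{176}\,qk^2\le\frac{qk^2}{7}.
$$
Consider an alarm time at which the head is job $\ell$. Then $k=|K\cap[\ell]|$, so $\ell\ge k>k_0$. Call $\ell$ *typical* if $|U\cap[\ell]|\ge q\ell/2$.

**Typical heads.** At least $qk/2$ unranked jobs have an index below $\ell$. Fewer than $qk/4$ unranked jobs are unfinished in the copy. So at least $qk/4$ jobs $i\in U$ satisfy both $i<\ell$ and $x_i\le v$. Each of them has $|K\cap[i]|\le k-1$, and hence $a(i,K)\le k/\sqrt2$. It follows that
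$$
\sigma(v)\ge2\cdot\frac{qk}4\cdot\Big(1-\frac1{\sqrt2}\Big)k=\frac{2-\sqrt2}{4}\,qk^2\ge\frac{qk^2}{7}.
$$
These times contribute at most zero to the last integral in (8).

**Atypical heads.** Job $\ell$ is the head for a virtual duration $x_\ell/k$. Its contribution to that integral is thus at most $qkx_\ell/7\le q\ell x_\ell/7$.

The variable $|U\cap[\ell]|$ is hypergeometric with mean $q\ell$. Its moment generating function is at most that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). The multiplicative Chernoff bound therefore gives
$$
\mathbb P(\ell\text{ is atypical})\le e^{-q\ell/8}.
$$
Put $z=q\ell/8$. Since $\ell>k_0$, we have $z>4\ln(3/q)$. Moreover, $ze^{-z/2}\le2/e<7/8$. Hence
$$
\frac{q\ell}{7}\,e^{-q\ell/8}=\frac87\,ze^{-z}\le e^{-z/2}\le\frac{q^2}{9}\le(\sqrt2-1)^2q^2=(s-1)^2 .
$$

**Combining the bounds.** Summing over $\ell$, the last integral in (8) has expectation at most $(s-1)^2D$. Together with (7), this gives $\mathbb E[C_{\text{Guard-RR}}]\le s^2C_{\rm OPT}+\gamma\eta$.

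### C.2 Robustness

We split real time into three parts, and bound the integral of the number of unfinished jobs on each.

**Alarm times.** The clock of the RR copy advances at rate $\varepsilon/(1+\varepsilon)$. The contribution is at most
$$
(1+1/\varepsilon)\,C_{\rm RR}=(1+11/q)(D+2M).
$$

**Times with $u\ge qk/4$.** Here $u+k\le5u/q$ and $dt=(u+k)\,dv$. The contribution is at most
$$
\frac{25}{q^2}\int u^2\,dv=\frac{25}{q^2}\big(D(U)+2M(U)\big).
$$
Since $p_0\le q^2$, its expectation is at most $25D/q+50M$.

**Times with $u<qk/4$ and $k\le k_0$.** At most $5k_0/4$ jobs are unfinished. The Pool-RR copy has the whole machine and its total work is $D$, so these times have total length at most $D$. The contribution is at most $\frac{40}q\ln(\frac3q)\,D$.

Let $\Lambda=\frac1q\ln\frac3q$, so that $\Lambda\ge1/q\ge1$. The coefficients of $D$ add up to at most $(1+11+25+40)\Lambda=77\Lambda$. Those of $M$ add up to at most $(2+22+50)\Lambda=74\Lambda$. Hence $\mathbb E[C_{\text{Guard-RR}}]\le77\Lambda\,C_{\rm OPT}$. ∎

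## D Adaptive Queries: Proof of Proposition 7.1

Queries are exact, so we index the jobs with $x_1\ge\dots\ge x_n$, breaking ties by a fixed rule. Let $N=\lceil(1-q/4)n\rceil$. Since $qn=n-B\ge8$,
$$
\max(B,\,3n/4)\le N\le(1-q/8)n<n .
$$
Set $z=x_{N+1}$, and define
$$
O^-=\sum_j j\min(x_j,z),\qquad O^+=\sum_j j\,(x_j-z)_+ .
$$
These are the optimal costs of the truncated instance and of the residual instance. They satisfy $C_{\rm OPT}=O^-+O^+$ and $O^-\le zn^2$.

**Early queries.** Query a uniform set of $B$ jobs at time zero and run Pool-RR. Let $c_0=\int_0^{3/4}g(t,1)\,dt$. We have $c_0>0$ because $3/4>1/\sqrt2$, and $c_0<1$ because $g(t,1)<1$ on this interval. By the monotonicity and homogeneity of $g$,
$$
\sum_jg(j,n)\,x_j\ge z\sum_{j\le N}g(j,n)\ge z\int_0^{3n/4}g(t,n)\,dt=c_0zn^2\ge c_0O^- .
$$
Put $b=2c_0wq\le1/2$. By (6) and (7), the expected cost is at most
$$
(s^2-b)\,O^-+s^2O^+ .
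$$

**Late queries.** Run RR until at most $N$ jobs are unfinished. At that moment, job $j$ has received $\min(x_j,z)$ units of service. The cost accumulated so far is that of RR on the truncated instance, which is at most $2O^-$.

Pad the survivors with dummy jobs of size zero until there are exactly $N$. Draw $B$ of these $N$ jobs uniformly, query those that are not dummies, and run Pool-RR on the remaining sizes. By Theorem 5.1, the total expected cost is at most
$$
2O^-+\bar s^2O^+,\qquad\text{where }\ \bar s=1+(\sqrt2-1)(1-B/N).
$$
We have $B/N\ge w/(1-q/8)\ge w+wq/8$. Since $s\ge\bar s\ge1$,
$$
s^2-\bar s^2\ge2(s-\bar s)\ge\frac{(\sqrt2-1)\,wq}{4}\ge\frac{wq}{10}.
$$

**The mixture.** Use late queries with probability $b/2$, and early queries otherwise. Since $2-s^2\le1$ and $b\le1/2$, the coefficient of $O^-$ in the expected cost is at most
$$
s^2-\Big(1-\frac b2\Big)b+\frac b2\le s^2-\frac b4 .
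$$
The coefficient of $O^+$ is at most $s^2-bwq/20$. Both are at most $s^2-c_0w^2q^2/10$, which proves the proposition with $c=c_0/10$. ∎
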